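# Recurrence coefficients of a single random matrix near a generic "birth of a cut" transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We tridiagonalize a Hermitian random matrix whose polynomial potential has a generic (quadratic) birth of a cut out of a one-cut phase. The matrix is drawn at any fixed regular temperature above the critical one, possibly after the cuts have merged. We prove that, near the index corresponding to the transition, its random recurrence coefficients form a train of Toda solitons. This train is displaced by half a period from the one found by Eynard for the orthogonal polynomials. It has a Gaussian shift of order $\sqrt{\ln N}$, and its gaps are asymptotically given by independent Gamma variables.

## 1 Introduction

A Hermitian one-matrix model carries two three-term recurrences. The first belongs to its orthogonal polynomials and has deterministic coefficients $\beta_n,\gamma_n$. The second is obtained by drawing one matrix and running the Lanczos algorithm, and has random coefficients $a_n,b_n$.

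In the classical cases the second follows the first. For the Gaussian model the random coefficients are independent, with $\mathbb E\,b_n^2=\gamma_n^2$ [13]. For uniformly convex potentials they concentrate near a slowly varying solution of the string equations [17]. The same description is used in physics under an assumption of slow variation [4, 21]. Without convexity, the published theorems that we know of concern the macroscopic distribution of Ritz values [18], or a number of steps much smaller than the dimension [12].

Slow variation breaks down at the birth of a cut. Let $N$ be the critical matrix size, $[-2,2]$ the old cut, and $e=2\cosh\phi$ the new well, assumed quadratic. Eynard [14] found that $\gamma_n$ stays close to $1$, except for a bump each time
$$u=\frac{2\phi\,(n-N)}{\ln N}$$
crosses $\frac12,\frac32,\frac52,\dots$. These are the values at which the well gains an eigenvalue, as proved in [5, 9, 20]. A similar train occurs for the KdV equation [10].

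We ask whether a single matrix shows these bumps. We draw it at a regular temperature above the transition, and look at its Lanczos coefficients about $N$ steps before the algorithm ends.

We find that the bumps are there, with the same shape, but at $u=0,1,2,\dots$, midway between those of $\gamma_n$. Their centres $X_1<X_2<\cdots$ satisfy, jointly in law,
$$\frac{2\phi\,(X_1-N)}{\sqrt{\ln N}}\to\mathcal N,\qquad NA^2\,\mathrm e^{-2\phi(X_{k+1}-X_k)}\to\Gamma_k .$$
Here $A$ is the constant of [14], $\mathcal N$ is standard Gaussian, $\Gamma_k$ is Gamma with shape $k$, and all are independent. These laws do not depend on the temperature at which the matrix is drawn. They hold even when its spectrum has become a single interval again.

As in [6, 14], we split off the $k$ eigenvalues of the new well. Here this is done for a block of random size inside the tridiagonal matrix, which gives the gaps. The absolute position comes from comparing the ensembles with one soliton more and one soliton fewer.

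**Outline of the article:**

- Section 2 gives the hypotheses and the coordinates.
- Section 3 collects estimates obtained by classical methods.
- Section 4 shows that the chain consists of isolated solitons near the critical index.
- Section 5 derives an effective model for the newborn eigenvalues.
- Section 6 computes the positions and states the theorem.
- Section 7 concludes, and two appendices contain auxiliary computations.

## 2 Setting

### 2.1 The potential

Let $V$ be a real polynomial of even degree $d+1$ with positive leading coefficient. For $T'>0$, let $\mu_{T'}$ minimize $\int V\,d\mu-\iint\ln|x-x'|\,d\mu\,d\mu$ among positive measures of mass $T'$. The effective potential
$$V_{\rm eff}(x,T')=V(x)-2\int\ln|x-x'|\,d\mu_{T'}(x')-\ell_{T'}$$
is nonnegative and vanishes on the support. We normalize the critical temperature to $1$, and omit $T'$ when $T'=1$. Put $W(z)=\int d\mu_1(x)/(z-x)$. We assume throughout:

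**(H1)** The support of $\mu_1$ is $[-2,2]$, and $y:=V'-2W=M(z)\sqrt{z^2-4}$ with a polynomial $M$ that is positive on $[-2,2]$. Outside $[-2,2]$, $V_{\rm eff}$ vanishes only at $e=2\cosh\phi$, where $\phi>0$, and $\kappa:=V_{\rm eff}''(e)>0$.

**(H2)** $T>1$ is a fixed regular temperature. That is, the density $\rho$ of $\mu_T$ is positive inside the support and vanishes like a square root at the endpoints, and $V_{\rm eff}(\cdot,T)>0$ off the support.

(H1) is the case $\nu=1$ of [14], where quartic examples are given. (H2) excludes at most countably many $T$ [19]. We set
$$A=(2\sinh\phi)^2\sqrt\kappa .$$

By [7], $\mu_{T'}=\int_0^{T'}\omega_s\,ds$, where $\omega_s$ is the unweighted equilibrium measure of $\operatorname{supp}\mu_s$. Also, the zero set of $V_{\rm eff}(\cdot,s)$ lies in $\operatorname{supp}\mu_{s'}$ for $s'>s$. It follows that $V_{\rm eff}(\cdot,T')>0$ on $(2,\infty)$ for $T'<1$, that $e\in\operatorname{supp}\mu_{T'}$ for $T'>1$, and that $\rho(e)>0$.

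### 2.2 The two recurrences

Let $L\to\infty$ be an integer, $N=L/T$ and $\eta=N^{-1/2}$. Let $\pi_n$ be the monic orthogonal polynomials for $\mathrm e^{-NV}$, with squared norms $h_n$ and recurrence $\pi_{n+1}=(x-\beta_n)\pi_n-\gamma_n^2\pi_{n-1}$.

Draw an $L\times L$ Hermitian matrix $H$ with density proportional to $\mathrm e^{-N\operatorname{Tr}V(H)}$. Orthonormalize $v,Hv,H^2v,\dots$ for a fixed vector $v\ne0$, and number the resulting basis backwards, $L,L-1,\dots,1$. Then $H$ becomes a Jacobi matrix $J$, with $J_{jj}=a_j$ and $J_{j,j+1}=b_j>0$. Its law is [13, 17]
$$d\mathbb P_L=\frac{\mathrm e^{-N\operatorname{Tr}V(J)}}{\mathcal Z_L}\,dJ,\qquad dJ=\prod_j da_j\prod_j b_j^{2j-2}\,d(b_j^2),\qquad \mathcal Z_L=\frac{h_0\cdots h_{L-1}}{(L-1)!}.\tag{2.1}$$
We also use $\mathbb P_{L\pm1}$, with the same $N$.

Let $J_n$ be the block on the sites $1,\dots,n$. The polynomials $P_n(x)=\det(x-J_n)$ satisfy $P_{n+1}=(x-a_{n+1})P_n-b_n^2P_{n-1}$. So $(a_{n+1},b_n)$ is the random counterpart of $(\beta_n,\gamma_n)$.

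The moments of $\|J\|$ are bounded, and $\mathbb P(\|J\|>R)\le\mathrm e^{-cN}$ for a large constant $R$, which we fix (see [2, 16]).

### 2.3 Cutting the chain

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $J_n$, and $w_i$ the squared last components of its unit eigenvectors. We call $t_i=b_n^2w_i$ the *weight* of $\lambda_i$, and write $\mathfrak t_n$ for the measure with mass $t_i$ at $\lambda_i$.

Diagonalizing $J_n$ turns $J$ into a bordered matrix, as in [15], where $\lambda_i$ is coupled only to the site $n+1$, with strength $\sqrt{t_i}$. The Jacobian behind (2.1) is $dJ_n=\Delta(\lambda)^2d\lambda\,dw$, where $\Delta$ is the Vandermonde determinant and $\lambda$ is ordered. Hence
$$dJ=\Delta(\lambda)^2\prod_{i\le n}d\lambda_i\,dt_i\ \prod_{j>n}da_j\prod_{j>n}b_j^{2j-2}\,d(b_j^2).\tag{2.2}$$

Expanding the trace in closed walks gives
$$\operatorname{Tr}V(J)=\sum_iV(\lambda_i)+\Phi+(\text{terms independent of }\lambda,t).\tag{2.3}$$
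Here $\Phi$ is a fixed polynomial in the moments $\sum t_i\lambda_i^p$, $p<d$, and in the entries with $n<j\le n+d+1$. For bounded matrices, $\Phi=O(1)$ and $\partial_{\lambda_i}\Phi=O(t_i)$.

Put $G_j(z)=(z-J)^{-1}_{jj}$. By the Schur complement formula, $\partial_{t_i}\ln\det(z-J)=-G_{n+1}(z)/(z-\lambda_i)$. Integrating against $V'$ gives
$$\partial_{t_i}\operatorname{Tr}V(J)=q_{n+1}(\lambda_i),\qquad q_j(x):=\Big(\frac{V'(J)-V'(x)}{J-x}\Big)_{jj}.\tag{2.4}$$
The polynomial $q_j$ is the analogue of the ladder coefficient of [8].

Fix $x_*\in(2,e)$, and a closed interval $I\subset(x_*,\infty)$ centred at $e$ on which $V_{\rm eff}''\ge\kappa/2$. Define
$$\tau_k=\min\{n:\ J_n\text{ has }k\text{ eigenvalues above }x_*\}.$$
By Sturm's theorem, almost surely, $n+1$ is one of the $\tau_k$ if and only if
$$D_n:=\frac{P_{n+1}(x_*)}{P_n(x_*)}=x_*-a_{n+1}-\sum_i\frac{t_i}{x_*-\lambda_i}<0.\tag{2.5}$$

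### 2.4 The soliton

The *free* matrix on $\mathbb Z$ has $a_j=0$ and $b_j=1$. For $X\in\mathbb R$, put $c_j=\cosh\big(\phi(j-X)\big)$. The *soliton centred at $X$* is
$$b_j^2=1+\frac{\sinh^2\phi}{c_j^2},\qquad a_j=\frac{\sinh^2\phi}{c_jc_{j-1}}.\tag{2.6}$$
Its spectrum is $[-2,2]\cup\{e\}$. At energy $2\cosh\theta$, $\theta>0$, substitution shows that the solution decaying at $-\infty$ is
$$\mathrm e^{\theta j}\,\frac{\mathrm e^\theta c_{j-1}-c_j}{\sqrt{c_jc_{j-1}}}.\tag{2.7}$$
For $\theta<\phi$ it changes sign exactly once, at bounded distance from $X$. For $\theta=\phi$ it gives the unit eigenvector $\psi>0$, with
$$\psi_j^2=\frac{\sinh\phi}{2c_jc_{j-1}}\sim2\sinh\phi\;\mathrm e^{-2\phi|j-X-1/2|}\qquad(|j-X|\to\infty).\tag{2.8}$$

## 3 Classical limits

We call random variables *tame* if their moments of every order are bounded, uniformly in $N$ and in their indices. The symbol $\mathcal E_n$ denotes a tame variable $\ge1$, which may change from line to line. By a union bound, $\max_{n\le L}\mathcal E_n\le N^{1/10}$ with probability tending to $1$. We write $O_P(1)$ for a tight sequence, and $f\asymp g$ if $f/g$ stays between two positive constants.

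### 3.1 Equations of motion

Let $\mathcal X$ be one of the vector fields below, and $\mathcal D$ its divergence with respect to $\mathbb P_L$. For even $p$, integration by parts gives $\mathbb E\,\mathcal D^p=-(p-1)\mathbb E[\mathcal D^{p-2}\mathcal X\mathcal D]$. Thus
$$\|\mathcal D\|_p^2\le(p-1)\|\mathcal X\mathcal D\|_{p/2}.\tag{3.1}$$

Take $\mathcal X=\partial_{a_j}$, $\mathcal X=b_j\partial_{b_j}$, or $\mathcal X=\sum f(\lambda_i)t_i\partial_{t_i}$ with $f$ a fixed polynomial. In each case $\mathcal X\mathcal D/N$ is bounded by a polynomial in $\|J\|$. We obtain
$$\xi_j:=|V'(J)_{jj}|+\Big|b_jV'(J)_{j,j+1}-\frac jN\Big|\le\eta\,\mathcal E_j,\tag{3.2}$$
$$\Big|\frac1N\operatorname{Tr}f(J_n)-\int f\,q_{n+1}\,d\mathfrak t_n\Big|\le\eta\,\mathcal E_n.\tag{3.3}$$

### 3.2 Eigenvalues of the blocks

**Lemma 1.** *There is a constant $C$ such that, for each $\varepsilon>0$, with probability tending to $1$, the following hold for all $N/2\le n<L$:*

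1. *the counting measure of the $\lambda_i$, divided by $N$, is within $\varepsilon$ of $\mu_{n/N}$ in bounded-Lipschitz distance;*
2. *$V_{\rm eff}(\lambda_i,n/N)\le Ct_i+\varepsilon$ for every $i$.*

*Moreover $\tau_k/N\to1$ in probability for each fixed $k$.*

*Proof.* Label the pairs $(\lambda_i,t_i)$ in random order. Restrict to the set where $|\lambda_i|\le R$, $\sum t_i\le R^2$, and the entries above the cut are bounded by $R$. Condition on $t$ and on those entries.

By (2.2) and (2.3), $\lambda$ has density $\mathrm e^{O(N)}$ relative to the usual log-gas on $[-R,R]$. The large deviation principle at speed $N^2$ [2, §2.6] gives (1), with exponentially small probability of failure.

Now condition also on $\lambda_2,\dots,\lambda_n$, and suppose that their counting measure divided by $N$ is sufficiently close to $\mu_{T'}$, where $T'=n/N$. The density of $\lambda_1=x$ is proportional to $F(x)\mathrm e^{-N\Phi}$, with $F(x)=\mathrm e^{-NV(x)}\prod_{i>1}(x-\lambda_i)^2$. Truncating the logarithm gives
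$$F(x)\le\mathrm e^{-N(V_{\rm eff}(x,T')+\ell_{T'}-\varepsilon/4)}.$$
Jensen's inequality with respect to $\mu_{T'}/T'$ gives $\int_{-R}^RF\ge\mathrm e^{-N(\ell_{T'}+\varepsilon/4)}$. Both bounds are uniform in $T'$, because $\mu_{T'}\le\mu_T$ has bounded density. The oscillation of $\Phi$ in $\lambda_1$ is at most $Ct_1$. So (2) fails for $i=1$ with conditional probability $O(\mathrm e^{-N\varepsilon/2})$, and a union bound applies.

Fix a small $\delta>0$. Since $\mu_{1+\delta}$ charges $(x_*,\infty)$, (1) gives $\tau_k\le(1+\delta)N$. Suppose that $\tau_1\le(1-2\delta)N$. By (2), the largest eigenvalue of $J_n$ then has weight at least $c(\delta)>0$ for all $(1-2\delta)N\le n\le(1-\delta)N$. The largest eigenvalue $\lambda'$ of $J_{n+1}$ satisfies $\lambda'-a_{n+1}=\sum t_i/(\lambda'-\lambda_i)$. So the largest eigenvalue grows by at least $c(\delta)/2R$ at each of these steps, which contradicts $\|J\|\le R$. ∎

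By a diagonal argument, there is an event $\Omega$, of probability tending to $1$, on which:

- $\|J\|\le R$, and Lemma 1 holds with $\varepsilon=o(1)$;
- $\tau_k=N+o(N)$ for each fixed $k$;
- the errors in (3.2), and in (3.3) for each fixed $f$, are uniformly $o(1)$.

We shall shrink $\Omega$ a few times, in particular so that each $\mathcal E_n$ in use is at most $N^{1/10}$. Unless otherwise stated, estimates are uniform on $\Omega$.

### 3.3 The characteristic polynomial

Write $P(z)=\det(z-J)$, and
$$g(z)=N\int\ln|z-x|\,d\mu_T(x),\qquad z_0=e+i\eta,\qquad Y=\ln|P(z_0)|-g(z_0).$$

**Lemma 2.** *We have $h_{L-1}\asymp h_L$ and*
$$\mathbb E_{L-1}|P(z_0)|^2\le\frac C\eta\,\mathrm e^{2g(z_0)},\qquad\mathbb E_{L+1}|P(z_0)|^{-2}\le\frac C\eta\,\mathrm e^{-2g(z_0)}.$$
*Under $\mathbb P_L$, $2Y/\sqrt{\ln N}$ converges in law to a standard Gaussian.*

This follows by standard methods from the asymptotics of [11]. The proof is in Appendix B.

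## 4 The chain at the critical point

### 4.1 Local limits

A *local limit* is an entrywise limit of matrices in $\Omega$, recentred at sites $n=N+o(N)$. Every such sequence has a convergent subsequence.

**Lemma 3.** *Every local limit is free or is a soliton, and satisfies $q_j=yG_j$.*

*Proof.* In the limit, $\mathfrak t_j$ is $b_j^2$ times the spectral measure at $j$ of the restriction to $(-\infty,j]$. By (3.3) and Lemma 1,
$$q_{j+1}\,\mathfrak t_j=\mu_1.\tag{4.1}$$
In particular $b_j>0$.

Let $\Sigma_j(z)=\int d\mathfrak t_j(x)/(z-x)$. By (4.1), $q_{j+1}\Sigma_j+y/2$ is a polynomial, so $\Sigma_j$ lies in the quadratic field $\mathbb C(z,y)$. Its conjugate under $y\mapsto-y$ is
$$\tilde\Sigma_j=\Sigma_j+y/q_{j+1}=z+O(1)\qquad(z\to\infty).$$
The recursion $\Sigma_j=b_j^2/(z-a_j-\Sigma_{j-1})$ also holds for $\tilde\Sigma_j$. Therefore $\Sigma_j^+:=z-a_j-\tilde\Sigma_{j-1}$ satisfies
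$$\Sigma^+_j=\frac{b_j^2}{\tilde\Sigma_j}=\frac{b_j^2}{z-a_{j+1}-\Sigma^+_{j+1}}=O(1/z).$$
This continued fraction identifies $\Sigma_j^+/b_j^2$ as the resolvent entry at $j+1$ of the restriction to $[j+1,\infty)$. Hence
$$1/G_j=z-a_j-\Sigma_{j-1}-\Sigma_j^+=y/q_j.$$
So $\operatorname{Re}G_j(x+i0)=0$ on $(-2,2)$, which means that the limit is reflectionless. Its spectrum outside $[-2,2]$ consists of finitely many eigenvalues.

If there are none, $q_j/M$ has no poles and tends to $1$ at infinity, so $q_j=M$. By (4.1), each $\mathfrak t_j$ is then the standard semicircle law, and the limit is free.

In general, limits of translates towards $\pm\infty$ satisfy (4.1) and have spectrum in $[-2,2]$, so they are free. Thus $\mathfrak t_j$ tends to the semicircle law as $j\to\pm\infty$.

Let $\lambda\notin[-2,2]$ be an eigenvalue of the limit. Truncating its eigenvector shows that, for $j$ large and then $N$ large, $J_{n+j}$ has an eigenvalue arbitrarily close to $\lambda$. Its weight is arbitrarily small, because $\mathfrak t_j$ is close to the semicircle law. Lemma 1(2) gives $V_{\rm eff}(\lambda)=0$, that is, $\lambda=e$.

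If $\psi$ is the unit eigenvector, it follows that
$$G_j(z)=\frac1{\sqrt{z^2-4}}\Big(1+\frac{2\sinh\phi\;\psi_j^2}{z-e}\Big).$$
Expanding at infinity shows that $a_j$ and $b_j^2+b_{j-1}^2-2$ are $O(\psi_j^2)$. The limit therefore approaches the free matrix exponentially fast. By inverse scattering, a short-range reflectionless Jacobi matrix with the single eigenvalue $e$ is of the form (2.6) [22]. ∎

For a soliton, letting $z\to e$ in $q_j=yG_j$ gives
$$q_j(e)=\kappa\psi_j^2.\tag{4.2}$$

### 4.2 The train of solitons

For a soliton, $(b_j^2-1)/a_{j+1}=c_{j+1}/c_j$, which is strictly monotone in $X$. We define $X_k$ as the solution $X$ of this equation for the entries of $J$ at $j=\tau_k$. If there is no solution, we put $X_k=N$.

**Lemma 4.** *Fix $k\ge1$.*

1. *At bounded distance from $\tau_k$, the entries of $J$ differ by $o(1)$ from those of the soliton centred at $X_k$. Moreover $X_k-\tau_k=O(1)$ and $\tau_{k+1}-\tau_k\to\infty$.*
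2. *If $n=N+o(N)$ and the distance from $n$ to $\{\tau_1,\tau_2,\dots\}$ diverges, the local limit is free. Every eigenvalue of $J_n$ is then within $o(1)$ of $[-2,2]\cup\{e\}$.*
3. *For $n=\tau_{k+1}-1$, the $k$ eigenvalues above $x_*$ satisfy $\lambda_i\to e$ and $t_i\to0$.*

*Proof.* Suppose first that a local limit is free. Eigenvalues staying away from $[-2,2]$ then have weight $o(1)$, so they tend to $e$ by Lemma 1(2). We may pass to the limit in (2.5), which gives $D_{n+j}>0$ for each fixed $j$ and large $N$.

Suppose next that the limit is a soliton. For $j$ sufficiently negative, $\mathfrak t_j$ has very little mass near $x_*$. By Lemma 1(2), $J_{n+j}$ has no eigenvalue near $x_*$, and again we may pass to the limit in (2.5). By the recurrence, the Sturm sequence at $x_*$, suitably normalized, converges to (2.7). It has exactly one sign change, at bounded distance from the centre. A zero in (2.7) causes no difficulty, since its two neighbours have opposite signs. This proves (1) and (2).

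For (3), apply (2) midway between $\tau_k$ and $\tau_{k+1}$. The top $k$ eigenvalues tend to $e$ there, and they increase with $n$ by interlacing. A half-line restriction of a soliton has spectrum strictly below $e$, because $\psi$ vanishes nowhere. Thus their weights at $n=\tau_{k+1}-1$ tend to $0$, and Lemma 1(2) gives $\lambda_i\to e$. ∎

### 4.3 Between the solitons

Put $\delta_j=|a_j|+|b_j-1|$.

**Lemma 5.** *For $j=N+o(N)$,*
$$\delta_j\le C\Big(\mathrm e^{-c\,\operatorname{dist}(j,\{\tau_1,\tau_2,\dots\})}+\frac{|j-N|}N+\eta\,\mathcal E_j\Big).$$

*Proof.* We linearize the string equations, as in [1]. The free matrix solves $V'(J)_{jj}=0$ and $b_jV'(J)_{j,j+1}=1$. By Appendix A, the linearization at this solution is a convolution whose inverse has an exponentially decaying kernel.

Given $\varepsilon_0>0$, Lemma 4 gives $\delta_i\le\varepsilon_0$ except at bounded distance from the $\tau_k$. Apply the inverse to (3.2), after truncating the deviations at distance $\sqrt N$ from the site under consideration. Within this window,
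$$\delta_j\le C\sum_i\mathrm e^{-c|i-j|}\Big(\xi_i+\frac{|i-N|}N+\mathbf 1_{i\in\mathcal B}+\varepsilon_0\delta_i\Big).$$
Here $\mathcal B$ consists of the sites at bounded distance from the $\tau_k$ or from the ends of the window, and $C,c$ do not depend on $\varepsilon_0$. For small $\varepsilon_0$, iteration removes the last term, at the price of a smaller $c$. Finally, $\eta^{-1}\sum_i\mathrm e^{-c|i-j|}\xi_i$ is tame. ∎

## 5 Mean field asymptotics

### 5.1 Splitting off the newborn eigenvalues

Fix $k\ge0$ and cut at $n=\tau_{k+1}-1$. In (2.2), replace the coordinate $a_{n+1}$ by $D_n$. This change has Jacobian of modulus $1$.

From now on, $(\lambda_i,t_i)_{i\le k}$ are the pairs with $\lambda_i>x_*$. Delete them, keeping $D_n$ and all other coordinates fixed. The result is a Jacobi matrix $J^\circ$ with $k$ fewer sites, and $\tau_1(J^\circ)=n-k+1$. For $k=0$, $J^\circ=J$.

Conversely, take any $J^\circ$ with an eigenvalue above $x_*$, and any $k$ pairs with $\lambda_i>x_*$ and $t_i>0$. By (2.5), these data come from exactly one $J$, up to null sets.

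Define
$$\Theta_m(x)=\frac{P_m(x)^2\,\mathrm e^{-NV(x)}}{h_L}\prod_{j>m}b_j^2,\qquad\Theta_J=\Theta_{\tau_1-1},\qquad\Theta_J^*=\max_I\Theta_J.$$
We use the same definition, with the same $h_L$, for matrices of other sizes. The deletion lowers the indices above the cut by $k$. So (2.2) gives the exact formula
$$\mathrm e^{-N\operatorname{Tr}V(J)}dJ=h_L^k\,\Delta(\lambda_1,\dots,\lambda_k)^2\,\mathrm e^{-N\Psi}\prod_{i\le k}\Theta_{J^\circ}(\lambda_i)\,d\lambda_i\,dt_i\ \cdot\ \mathrm e^{-N\operatorname{Tr}V(J^\circ)}dJ^\circ,\tag{5.1}$$
where $\Psi=\operatorname{Tr}V(J)-\operatorname{Tr}V(J^\circ)-\sum_{i\le k}V(\lambda_i)$.

### 5.2 The effective model

The function $\Psi$ vanishes at $t=0$. By (2.4) and (2.5),
$$\partial_{t_i}\Psi=q_{n+1}(\lambda_i)-\frac{V'(J)_{n+1,n+1}}{x_*-\lambda_i}.$$
Let $J^\circ$ come from a matrix in $\Omega$, and let the deleted pairs vary subject to $\lambda_i\to e$ and $t_i\to0$. By (3.2), (4.2) and Lemma 4,
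$$\Psi=\big(\kappa\psi_{n+1}^2+o(1)\big)\sum_{i\le k}t_i.\tag{5.2}$$
Here $\psi$ belongs to the soliton centred at $X_{k+1}$, and $\psi_{n+1}\asymp1$.

The remaining eigenvalues of $J_n$ are at most $x_*$. By Lemma 1(1), the first two derivatives of $-N^{-1}\ln\Theta_{J^\circ}$ converge uniformly on $I$ to those of $V_{\rm eff}$. Thus $\Theta_{J^\circ}$ has a unique maximum point $x^\circ$ on $I$, with $x^\circ\to e$, and
$$\Theta_{J^\circ}(x)=\Theta^*_{J^\circ}\exp\Big(-\big(\kappa+o(1)\big)\frac N2(x-x^\circ)^2\Big)\qquad(x\to e).\tag{5.3}$$

**Lemma 6.** *Given $J^\circ$, the variables $\sqrt{N\kappa}\,(\lambda_i-x^\circ)$ and $N\kappa\psi_{n+1}^2t_i$ are asymptotically the eigenvalues of a $k\times k$ GUE matrix and, independently, $k$ independent standard exponentials. The total variation distance from this law tends to $0$ in probability.*

*Proof.* Consider the box $|\lambda_i-e|\le\varepsilon_N$, $t_i\le\varepsilon_N$, with $\varepsilon_N\to0$ slowly enough. By Lemma 4(3), its conditional probability tends to $1$ in probability. On the box, insert (5.2) and (5.3) into (5.1), rescale, and apply dominated convergence. ∎

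### 5.3 Tunnelling between two solitons

Let $k\ge1$ and $t=\sum_{i\le k}t_i$. By Lemma 6, we may assume that $t\ge N^{-2}$ on $\Omega$.

**Lemma 7.** *We have $\tau_{k+1}-\tau_k=O(\ln N)$. If in addition $|\tau_k-N|\le N^{1/4}$ and $|\lambda_i-e|\le N^{-1/4}$ for $i\le k$, then*
$$\psi_{n+1}^2\,t=(2\sinh\phi)^4\,\mathrm e^{-2\phi(X_{k+1}-X_k)}\,(1+o(1)).\tag{5.4}$$

*Proof.* Let $v_j(\lambda)$ solve the eigenvalue recurrence with $v_{n+1}=0$ and $b_nv_n=1$. The unit eigenvector of $J_n$ for $\lambda_i$ is $\sqrt{t_i}\,v(\lambda_i)$. Fix a large $m$, and put $j_1=\tau_k+m$ and $j_2=\tau_{k+1}-m$.

Let $\tilde\psi$ be the eigenvector of the soliton centred at $X_k$. By Lemma 4(1) and weak convergence of spectral measures,
$$\sum_{i\le k}t_i\,v_j(\lambda_i)^2=\tilde\psi_j^2+o(1)\qquad\text{for }j=\tau_k+O(1).\tag{5.5}$$

Near $\tau_{k+1}$, each $v(\lambda_i)$ approaches a solution at energy $e$ for the soliton centred at $X_{k+1}$. Its Wronskian with $\psi$ is $b_j(v_j\psi_{j+1}-v_{j+1}\psi_j)=\psi_{n+1}$. Summing the differences of $v_j/\psi_j$ and using (2.8) gives
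$$v_{j_2}=\frac{\psi_{n+1}}{2\sinh\phi\;\psi_{j_2}}(1+o(1)),\qquad\frac{v_{j_2-1}}{v_{j_2}}=\mathrm e^\phi+o(1),\tag{5.6}$$
as $N\to\infty$ and then $m\to\infty$.

The ratios $r_j=v_{j-1}/v_j$ obey $r_j=(\lambda_i-a_j-b_j/r_{j+1})/b_{j-1}$. Between $j_1$ and $j_2$, this map is a small perturbation of $r\mapsto e-1/r$, which is a contraction near $\mathrm e^\phi$. Hence $r_j\ge\mathrm e^{\phi/2}$ there, and
$$\sum_{j=j_1}^{j_2}|r_j-\mathrm e^\phi|\le C|r_{j_2}-\mathrm e^\phi|+C\sum_{j=j_1-1}^{j_2}\big(\delta_j+|\lambda_i-e|\big).\tag{5.7}$$

The bound $r_j\ge\mathrm e^{\phi/2}$, with (5.5) and (5.6), gives $t\le C\mathrm e^{-\phi(\tau_{k+1}-\tau_k)}$. This proves the first claim.

Under the additional assumptions, Lemma 5 shows that (5.7) tends to $0$ in the same double limit. So $v_{j_1}=v_{j_2}\mathrm e^{\phi(j_2-j_1)}(1+o(1))$. Then (5.5) and (5.6) give
$$\psi_{n+1}^2t=(2\sinh\phi)^2\,\tilde\psi_{j_1}^2\psi_{j_2}^2\,\mathrm e^{-2\phi(j_2-j_1)}(1+o(1)).$$
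Substituting (2.8) proves (5.4). ∎

### 5.4 Computation of $\Theta$ below the first soliton

**Lemma 8.** *If $n=N+o(N)$ and $n\le\tau_1-\ln^2N$, then*
$$\ln\Theta_n(e)=2\phi(n-N)+O\Big(\frac{(n-N)^2}N+\mathcal E_n\Big),\qquad(\ln\Theta_n)'(e)=O(|n-N|+\mathcal E_n).$$

*Proof.* We treat $P_n$ and $\prod b_j^2$ separately.

*The polynomial.* We use a loop equation [16] for the block $J_n$. Let $\mathcal C$ be an ellipse close to $[-2,2]$, with no zero of $M$ on or inside it. Let $\chi$ be a smooth cutoff supported inside $\mathcal C$ and equal to $1$ near $[-2,2]$.

For $z\in\mathcal C$, apply (3.1) to the real and imaginary parts of $\mathcal X=\sum_{i\le n}\chi(\lambda_i)(z-\lambda_i)^{-1}\partial_{\lambda_i}$, in the coordinates (2.2). By (2.3), $\mathcal X\Phi$ and the derivatives of $\mathcal D/N^2$ along these fields are tame. So $\mathcal D/N$ is tame, uniformly in $z$.

By Lemma 4(2), all eigenvalues of $J_n$ lie where $\chi=1$. With $S=P_n'/P_n$, we then have
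$$\mathcal D=S^2-NV'S-N\mathcal X\Phi+(\text{a polynomial in }z).$$
Write $S=NW+s$, and recall that $W^2-V'W$ is a polynomial. On $\mathcal C$ we get
$$\sqrt{z^2-4}\;s=\frac{s^2/N+r}M+(\text{a function analytic inside }\mathcal C),\qquad\|r\|_{L^2(\mathcal C)}\le\mathcal E_n.$$

The left side is analytic outside $\mathcal C$ and equals $n-N$ at infinity. The exterior Cauchy projection removes the last term and is bounded on $L^2(\mathcal C)$. Since $\sup_{\mathcal C}|s|=o(N)$ by Lemma 1, we find $\|s\|_{L^2(\mathcal C)}\le C(|n-N|+\mathcal E_n)$. Substituting back gives, for $x\ge e$,
$$s(x)=\frac{n-N}{\sqrt{x^2-4}}+\frac1{x^2}\,O\Big(\frac{(n-N)^2}N+\mathcal E_n\Big).$$
This bounds $(\ln\Theta_n)'(e)=2s(e)$. Integrating from infinity and using $V_{\rm eff}(e)=0$, we obtain
$$2\ln P_n(e)-NV(e)=-N\ell+2\phi(n-N)+O\Big(\frac{(n-N)^2}N+\mathcal E_n\Big).\tag{5.8}$$

*The product.* Insert new entries $(a,b)$ at position $n$, and shift the former entries with $j\ge n$ up by one. This is a bijection $(J,a,b)\mapsto\tilde J$, and
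$$d\tilde J=B\,b^{2n-2}\,da\,d(b^2)\,dJ,\qquad B=\prod_{j\ge n}b_j^2=\prod_{j>n}\tilde b_j^2.$$
Let $\bar\delta$ be the largest $\delta_j$ of $\tilde J$ with $|j-n|\le d+2$, and suppose that it is small. Then
$$\operatorname{Tr}V(\tilde J)-\operatorname{Tr}V(J)=\ell+2(b-1)+O(\bar\delta^2).$$
Indeed, the difference is a polynomial in these nearby entries. At the free matrix it equals the arcsine average of $V$, which is $\ell$. Its linear part follows from the free string equations.

For $L'\in\{L,L+1\}$, we have $\mathcal Z_{L'-1}/\mathcal Z_{L'}=(L'-1)/h_{L'-1}\asymp N/h_L$. Put $\Lambda=\ln(B\mathrm e^{-N\ell}/h_L)$. Then
$$d\mathbb P_{L'}(\tilde J)=N\exp\Big(\Lambda+O\Big(1+N\bar\delta^2+\frac{(n-N)^2}N\Big)\Big)\,da\,d(b^2)\,d\mathbb P_{L'-1}(J).$$

For $L'=L+1$, integrate over $|a|,|b-1|\le\eta$. For $L'=L$, compare with the measure $N\mathrm e^{-N(a^2+(b-1)^2)}da\,d(b^2)\,d\mathbb P_{L-1}$, which has bounded mass. With $\bar\delta$ and $B$ now read off the matrix of size $L$, these two choices give, for a small fixed $\varepsilon_0$,
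$$\mathbb E_L\Big[\mathbf 1_{\bar\delta\le\varepsilon_0}\exp\Big(\pm\Lambda-CN\bar\delta^2-C\frac{(n-N)^2}N\Big)\Big]\le C.$$
The positive parts of the exponents are therefore tame on $\{\bar\delta\le\varepsilon_0\}$. By Lemma 5, $\Lambda=O((n-N)^2/N+\mathcal E_n)$. Adding this to (5.8) finishes the proof. ∎

### 5.5 Adding and removing a soliton

Take $k=1$ in (5.1), and let $(\lambda,t)$ be the deleted pair. For $L'\in\{L,L+1\}$,
$$d\mathbb P_{L'}(J)\asymp N\,\Theta_{J^\circ}(\lambda)\,\mathrm e^{-N\Psi}\,d\lambda\,dt\;d\mathbb P_{L'-1}(J^\circ).\tag{5.9}$$
Let $G^\circ$ be the diagonal entry of $(z_0-J^\circ)^{-1}$ at the site $\tau_1(J^\circ)$, so that $|G^\circ|\le1/\eta$. The Schur complement formula gives
$$\frac{\det(z_0-J)}{\det(z_0-J^\circ)}=(z_0-\lambda)\Big(1+\frac{tG^\circ}{x_*-\lambda}\Big)-tG^\circ.\tag{5.10}$$
This is $O(\eta)$ when $\lambda-e=O(\eta)$ and $t=O(1/N)$.

We now derive two inequalities with a parameter $\sigma\in\{0,1\}$. For $\sigma=1$ they use (5.10), and so require that $x^\circ-e=O(\eta)$ on $\Omega$ for $k=0,1$. This will be proved in §6.1 using only $\sigma=0$.

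*Adding.* Take $L'=L+1$, and let our matrix of size $L$ play the role of $J^\circ$. Integrate (5.9) over $|\lambda-x^\circ|\le\eta$ and $t\le1/N$. By (5.2), (5.3) and (5.10),
$$\mathbb E_L\Big[\mathbf 1_\Omega\;\eta\,\Theta_J^*\;|\eta P(z_0)|^{-2\sigma}\Big]\le C\,\mathbb E_{L+1}|P(z_0)|^{-2\sigma}.\tag{5.11}$$

*Removing.* Take $L'=L$. Let $\Omega_K$ be the part of $\Omega$ where $|\lambda-x^\circ|\le K\eta$ and $t\le K/N$. The same estimates give
$$\mathbb E_L\Big[\mathbf 1_{\Omega_K}\,\frac{|P(z_0)/\eta|^{2\sigma}}{\eta\,\Theta^*_{J^\circ}}\Big]\le C_K\,\mathbb E_{L-1}|P(z_0)|^{2\sigma}.\tag{5.12}$$
By Lemma 6, $\mathbb P(\Omega_K)\to1$ as $N\to\infty$ and then $K\to\infty$.

It remains to compare $\Theta_{J^\circ}$ with $\Theta_J$. Let $n=\tau_2-1$, and let $\varphi$ be the unit eigenvector of $J_n$ for $\lambda$. Taking a residue of the resolvent gives $\varphi_j\varphi_n=P_{j-1}(\lambda)\,b_j\cdots b_{n-1}/P_n'(\lambda)$. At $j=\tau_1$ this becomes the identity
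$$\Theta_J(\lambda)=t\,\varphi_{\tau_1}^2\,\Theta_{J^\circ}(\lambda).$$
By (5.5), $\varphi_{\tau_1}^2\asymp1$. Lemma 6 and (5.3) now give
$$\Theta^*_{J^\circ}\le O_P(1)\,N\,\Theta_J^*.\tag{5.13}$$

## 6 Asymptotic regime

### 6.1 Position of the first soliton

*Rough position.* Apply Markov's inequality to (5.11) and (5.12) with $\sigma=0$, and use (5.13). After shrinking $\Omega$, we have $\ln\Theta_J^*=O(\ln N)$.

For $n=N+o(N)$ with $n<\tau_1-1$, we have $\Theta_{n+1}/\Theta_n\asymp1$ on $I$, by interlacing and because $b_{n+1}\asymp1$. So at $n=\tau_1-\lceil\ln^2N\rceil$ we have $\ln\max_I\Theta_n=O(\ln^2N)$. As in §5.2, $(\ln\Theta_n)''\le-cN$ on $I$, and therefore
$$0\le\ln\max_I\Theta_n-\ln\Theta_n(e)\le\frac CN\big((\ln\Theta_n)'(e)\big)^2.\tag{6.1}$$
Lemma 8 then gives $2\phi(n-N)=O(N^{1/10})+o(|n-N|)$. Together with the first part of Lemma 7, this shows that
$$|\tau_k-N|\le N^{1/5}\qquad\text{for each fixed }k.\tag{6.2}$$

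*Refinement.* Lemma 8 now applies at the deterministic site $n_*=\lfloor N-N^{1/4}\rfloor$, where its error $\mathcal E_{n_*}$ is tight. By Lemma 5, $\sum_{j=n_*}^{\tau_1}\delta_j=O(1)$.

The ratios $r_j=P_{j+1}(e)/P_j(e)$ satisfy $r_j=e-a_{j+1}-b_j^2/r_{j-1}$, and $r_{n_*}\to\mathrm e^\phi$. The contraction estimate used for (5.7) applies up to a bounded distance from $\tau_1$. The remaining ratios, up to $r_{\tau_1-2}$, are $\asymp1$. Hence
$$\ln\Theta_J(e)=2\phi(\tau_1-N)+O_P(1).$$

Choose a smooth $f$ equal to $1/(e-x)$ on $[-R,x_*]$ and to $0$ on $I$. By interlacing, $\operatorname{Tr}f(J_n)$ changes by $O(1)$ at each step. Comparing with $n_*$ gives, for each fixed $k\ge0$,
$$(\ln\Theta_{J^\circ})'(e)=2\operatorname{Tr}f(J_{\tau_{k+1}-1})-NV'(e)=O(N^{1/4}).$$
By concavity and (6.1),
$$x^\circ-e=O(N^{-3/4}),\qquad\ln\Theta_J^*=2\phi(X_1-N)+O_P(1).\tag{6.3}$$

*Fluctuations.* We may now take $\sigma=1$. By Lemma 2 and Markov's inequality, (5.11) and (5.12) give
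$$\Theta_J^*\,\mathrm e^{-2Y}=O_P(1),\qquad N\,\mathrm e^{2Y}/\Theta^*_{J^\circ}=O_P(1).$$
By (5.13), the second bound implies $\mathrm e^{2Y}/\Theta_J^*=O_P(1)$. Thus $\ln\Theta_J^*=2Y+O_P(1)$, and (6.3) yields
$$\phi\,(X_1-N)=Y+O_P(1).\tag{6.4}$$

### 6.2 Gaps

By (6.2), (6.3) and Lemma 6, the additional assumptions of Lemma 7 hold with probability tending to $1$. Therefore
$$NA^2\,\mathrm e^{-2\phi(X_{k+1}-X_k)}=(1+o(1))\sum_{i\le k}N\kappa\psi_{n+1}^2t_i.$$
Given $J^\circ$, the sum is asymptotically a sum of $k$ independent standard exponentials.

The centres $X_{k+1},X_{k+2},\dots$ are functions of $J^\circ$. Indeed, $J^\circ$ determines $n$, $D_n$ and the entries $b_{n+1},a_{n+2},\dots$. These determine all later $\tau$'s through $D_{j+1}=x_*-a_{j+2}-b_{j+1}^2/D_j$.

So the $k$-th gap is asymptotically independent of $(X_{k+1},X_{k+2},\dots)$. Applying this for $k=1,\dots,K$ shows that the first $K$ gaps and $X_{K+1}$ are asymptotically independent. Finally, $X_{K+1}-X_1-K\ln N/2\phi$ is tight. On the scale $\sqrt{\ln N}$, we may therefore replace the centred $X_{K+1}$ by $X_1-N$.

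### 6.3 Result

Combining §6.1 and §6.2 with Lemmas 2 and 4, we have proved the following.

**Theorem.** *Assume (H1) and (H2). Let $a_n,b_n$ be the Lanczos coefficients, numbered from the last step, of an $L\times L$ Hermitian matrix $H$ with density proportional to $\mathrm e^{-N\operatorname{Tr}V(H)}$, where $L=TN\to\infty$.*

**(a)** *Fix $C>0$ and an integer $K>2\phi C+1$. Up to errors tending to $0$ in probability, uniformly for $|n-N|\le C\ln N$,*
$$\boxed{\ b_n^2\simeq1+\sum_{k=1}^K\frac{\sinh^2\phi}{\cosh^2\big(\phi(n-X_k)\big)},\qquad a_n\simeq\sum_{k=1}^K\frac{\sinh^2\phi}{\cosh\big(\phi(n-X_k)\big)\cosh\big(\phi(n-1-X_k)\big)}\ }$$

**(b)** *The eigenvalues of $H$ determine the first centre up to a tight error:*
$$\boxed{\ \phi\,(X_1-N)=\ln\big|\det(z_0-H)\big|-N\int\ln|z_0-x|\,d\mu_T(x)+O_P(1),\qquad z_0=e+iN^{-1/2}\ }$$

**(c)** *For every fixed $K$, in law,*
$$\boxed{\ \Big(\frac{2\phi(X_1-N)}{\sqrt{\ln N}},\ \big(NA^2\mathrm e^{-2\phi(X_{k+1}-X_k)}\big)_{k\le K}\Big)\longrightarrow(\mathcal N,\Gamma_1,\dots,\Gamma_K)\ }$$
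*The limits are independent, $\mathcal N$ is standard Gaussian, and $\Gamma_k$ has density $x^{k-1}\mathrm e^{-x}/(k-1)!$ on $(0,\infty)$.*

### 6.4 Comparison with the orthogonal polynomials

For $\nu=1$, the formula of [14] reads $\gamma_{N+p}^2\simeq\Xi_{p+1}\Xi_{p-1}/\Xi_p^2$, where
$$\Xi_p=\sum_{k\ge0}N^{-k^2/2}\,\mathrm e^{2kp\phi}A_k,\qquad\frac{A_{k+1}A_{k-1}}{A_k^2}=\frac k{A^2}.$$
Two consecutive terms produce a soliton (2.6), centred where they are equal. The two trains compare as follows.

| | orthogonal polynomials [14] | one matrix |
|---|---|---|
| limit of $u$ at the $k$-th soliton | $k-\frac12$ | $k-1$ |
| fluctuation of $2\phi X_k$ | none | $\sqrt{\ln N}\,\mathcal N$, common to all fixed $k$ |
| $NA^2\mathrm e^{-2\phi(X_{k+1}-X_k)}$ | $k$ | $\Gamma_k$ |

In the last row, $k$ is the squared recurrence coefficient of the Hermite polynomials, and $\Gamma_k$ is its random counterpart in [13]. So the gaps of the train reproduce the off-diagonal entries of the Gaussian tridiagonal model.

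The bumps also disappear on average. By (c), the probability that $X_k$ is within a bounded distance of a given site tends to $0$, uniformly in the site. Since $b_n\le\|H\|$, (a) gives $\mathbb E\,b_n^2\to1$ uniformly for $|n-N|\le C\ln N$.

## 7 Conclusion

A matrix drawn at a regular temperature above a generic birth of a cut keeps a record of the transition in its tridiagonal form. The limiting laws depend on the potential only through $\phi$ and $V_{\rm eff}''(e)$. The orthogonal polynomials give the correct shape and period of the solitons, but miss their positions by half a period.

There is a simple consistency check. The sum $\sum_{k\le N}\ln(\Gamma_k/k)$ has mean $-\frac12\ln N+O(1)$ and variance $\ln N+O(1)$. These are the displacement and the variance found for $2\phi X_1$. The proof does not use this observation, and the law of the gaps has been established only for fixed $k$.

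We have not treated wells of order $\nu>1$, births out of a multi-cut phase, or other values of Dyson's index. For $\nu>1$ the coefficient in (5.2) vanishes. We expect the gaps to be dependent in that case, and to be described by the tridiagonal model with potential $x^{2\nu}$.

## Appendix A. The linearized string equations

Write $z=\zeta+\zeta^{-1}$ with $|\zeta|>1$, and $V'(z)=u_0+\sum_{m\ge1}u_m(\zeta^m+\zeta^{-m})$. Since $y$ is an antisymmetric Laurent polynomial and $W\sim1/z$,
$$y=\sum_{m\ge1}u_m(\zeta^m-\zeta^{-m}),\qquad u_0=0,\qquad u_1=1.$$
The last two identities are the string equations for the free matrix. The first gives $M(2\cos\theta)=\sum u_m\sin m\theta/\sin\theta$.

Perturb $a_j$ by $\alpha\,\mathrm e^{2i\theta j}$ and $b_j$ by $\beta\,\mathrm e^{2i\theta(j+1/2)}$. The variation of $J$ sends $\mathrm e^{ij(\omega-\theta)}$ to $(\alpha+2\beta\cos\omega)\mathrm e^{ij(\omega+\theta)}$. The variation of $V'(J)$ has the additional factor
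$$\frac{V'(2\cos(\omega+\theta))-V'(2\cos(\omega-\theta))}{2\cos(\omega+\theta)-2\cos(\omega-\theta)}=\sum_{m\ge1}u_m\,\frac{\sin m\theta}{\sin\theta}\,\frac{\sin m\omega}{\sin\omega}.$$
Its Fourier coefficients $v_p$ in $\omega$ satisfy $v_0\pm v_1=M(\pm2\cos\theta)$ and $v_2=v_0-1$.

Up to the two phase factors, the variations of $V'(J)_{jj}$ and of $b_jV'(J)_{j,j+1}$ are
$$\alpha v_0+2\beta v_1\qquad\text{and}\qquad\alpha v_1+\beta(v_0+v_2)+\beta=\alpha v_1+2\beta v_0.$$
In the variables $(\alpha,2\beta)$, the determinant is $M(2\cos\theta)M(-2\cos\theta)>0$. The symbol is thus a trigonometric polynomial that is invertible on the circle, so its inverse has exponentially decaying Fourier coefficients.

## Appendix B. Proof of Lemma 2

*Moments.* Put $\hat p_n(z)=h_n^{-1}\int\pi_n(x)\mathrm e^{-NV(x)}dx/(z-x)$. Under (H2), the asymptotics of [11] give $h_{L-1}\asymp h_L$ and
$$|\pi_L|+|\pi_{L-1}|\le C\mathrm e^{g},\qquad|\hat p_L|+|\hat p_{L-1}|\le C\mathrm e^{-g}.$$
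These hold uniformly for bounded nonreal $z$ away from the endpoints of the support. The recurrence coefficients are bounded, so the same bounds hold for $\pi_{L+1}$ and $\hat p_{L-2}$.

The formulas for averages of characteristic polynomials [3] read
$$\mathbb E_n|P(z)|^2=\frac{\operatorname{Im}\big(\pi_{n+1}(z)\overline{\pi_n(z)}\big)}{\operatorname{Im}z},\qquad\mathbb E_n|P(z)|^{-2}=\frac{\operatorname{Im}\big(\hat p_{n-2}(z)\overline{\hat p_{n-1}(z)}\big)}{\operatorname{Im}z}.$$
They give the two moment bounds. For $Y(z)=\ln|P(z)|-g(z)$, they also give $\mathbb E_L\,\mathrm e^{2|Y(z)|}\le C/|\operatorname{Im}z|$. Hence
$$\|Y(z)\|_2\le C\big(1+\big|\ln|\operatorname{Im}z|\big|\big).\tag{B.1}$$

When $\|H\|\le R$, the centred traces of powers of $H$ are multiples of the Fourier coefficients of $Y$ on $|z|=2R$. By (B.1), they are bounded in $L^2$.

Let $W_T$ be the Stieltjes transform of $\mu_T$, and $s(z)=\operatorname{Tr}(z-H)^{-1}-NW_T(z)$. Since $Y$ is harmonic off the real axis, (B.1) gives, near $e$ and for $|\operatorname{Im}z|\ge\eta$,
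$$\|s(z)\|_2\le\frac{C\ln N}{|\operatorname{Im}z|},\qquad\|s'(z)\|_2\le\frac{C\ln N}{|\operatorname{Im}z|^2}.\tag{B.2}$$

*Gaussian limit.* We follow the method of [16]. Let $f(x)=\ln|z_0-x|$ and $F(\theta)=\mathbb E\,\mathrm e^{i\theta Y}$ for $|\theta|\le1$. Take $z=e\pm iv$ with $\eta\le v\le v_0$, where $v_0$ is a small constant. Integration by parts in the eigenvalues of $H$, along the field $1/(z-x)$, gives
$$(V'-2W_T)(z)\;\mathbb E\big[\mathrm e^{i\theta Y}s(z)\big]=i\theta F(\theta)\int\frac{f'(x)\,d\mu_T(x)}{z-x}+O\Big(1+\frac{\ln^2N}{Nv^2}+\frac{\ln N}{N\eta v}\Big).$$
The errors come from centred polynomial traces, from $s^2/N$, and from the centred trace of $f'(x)/(z-x)$. The last is a sum of divided differences of $s$, which are bounded by (B.2).

We have $(V'-2W_T)(e\pm iv)=\pm2\pi i\rho(e)+O(v)$. The integral equals $-\pi\rho(e)/(v+\eta)+O(\ln(1/v))$. Therefore
$$\mathbb E\big[\mathrm e^{i\theta Y}\operatorname{Im}s(e+iv)\big]=\frac{i\theta F(\theta)}{2(v+\eta)}+(\text{an error with bounded integral over }[\eta,v_0]).$$

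Now $Y=Y(e+iv_0)+\int_\eta^{v_0}\operatorname{Im}s(e+iv)\,dv$. So $F'(\theta)=-\frac14\theta F(\theta)\ln N+O(1)$, and
$$F(\theta)=\mathrm e^{-\theta^2(\ln N)/8}+O(|\theta|).$$
Taking $\theta=2x/\sqrt{\ln N}$ with $x$ fixed proves the Gaussian limit. ∎
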